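# Predicting Tangle Learning Is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parity games are two-player games on finite graphs that underlie model checking and reactive synthesis. Three of the fastest solvers in practice are based on attractors: Zielonka's recursive algorithm, priority promotion and tangle learning. Van Dijk's Two Counters games make all three slow, but leave open whether a better implementation could deliver the same winning strategies quickly.

We determine the complexity of deciding whether the returned strategy uses a given edge, when the algorithms are run without preprocessing. For tangle learning this problem is EXPTIME-complete. Without any complexity assumption, no deterministic algorithm solves it in time $2^{o(\sqrt n)}$ on games with $n$ vertices, and for a fixed number $d$ of priorities the exponent of $n$ must grow linearly with $d$. For priority promotion, also with region recovery or delayed promotion, the problem is PSPACE-complete, and games with $O(n)$ edges can force $2^{\Omega(n)}$ promotions. For the recursive algorithm, with ties broken by a fixed vertex order, the problem is polynomial-time equivalent to solving parity games.

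## 1 Introduction

In a parity game, the players Even and Odd push a token forever through a finite graph whose vertices carry priorities. Even wins if the largest priority that recurs infinitely often is even. Model checking for the modal $\mu$-calculus and the synthesis of reactive systems both reduce to these games. In synthesis the winning strategy is itself the product, since it becomes the controller.

Deciding the winner is in $\mathrm{UP}\cap\text{co-UP}$ [19] and takes at most quasi-polynomial time [6]. Recent preprints that build on work of OpenAI give polynomial bounds of high degree; see [7]. In experiments, the leading solvers are the recursive algorithm [21], priority promotion [2] and tangle learning [8]; see [8, 9].

A tangle is a strongly connected part of the game in which one player can win every cycle. Tangle learning stores the tangles that it finds and uses them in later attractor computations. Van Dijk [10] constructed the Two Counters games, on which all three algorithms step through two interleaved binary counters. His measurements and proof sketches give $2^{\Omega(\sqrt n)}$ steps for each of them.

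Such a bound counts the steps of one procedure. A counter is easy to predict, so the bound does not exclude an implementation that recognises repetition, represents its tangles symbolically, or skips ahead in some other way. To settle whether this is possible, we ask how hard it is to compute, by any means, one move of the strategy that an algorithm returns. Fearnley and Savani [14] asked this for strategy improvement and proved PSPACE-completeness.

The three algorithms, which look alike on Two Counters, give three different answers. We consider them without preprocessing.

- For the **recursive algorithm**, with ties broken by a fixed vertex order, the problem is polynomial-time equivalent to solving parity games (Theorem 1).
- For **priority promotion** with each of the policies PP, PP+, RR, DP and RRDP, it is PSPACE-complete. These policies also need $2^{\Omega(n)}$ promotions on some games with $O(n)$ edges (Theorem 2).
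- For **tangle learning**, including its alternating and on-the-fly variations, it is EXPTIME-complete. There is an $\varepsilon>0$ such that no deterministic algorithm solves it in time $O(2^{\varepsilon\sqrt n})$, or in time $O(n^{\varepsilon d})$ for any sufficiently large fixed bound $d$ on the priorities (Theorem 3).

The last item is the main result. It extends the lower bound of [10], unconditionally, from tangle learning to every deterministic algorithm with the same output. It also shows that no such algorithm runs in polynomial space unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$.

Our starting point is a feature of the Two Counters games: a single bit contains exponentially many tangles, one for each setting of the higher bits. In [10] this serves to reset the bit. We use these tangles as the cells of a write-once memory, with addresses computed by circuits inside the game. Learning a tangle writes a cell, and a distraction lets us read a cell without writing it.

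## 2 Preliminaries

A parity game $G$ consists of a finite directed graph without dead ends, a partition of its $n$ vertices between Even ($\Diamond$) and Odd ($\Box$), and a priority $\mathrm{pr}(w)\in\{0,\dots,d\}$ for each vertex $w$. The opponent of player $\alpha$ is $\bar\alpha$. The player of a priority is the one with its parity. The owner of the current vertex picks the next edge, and a play is won by the player of the largest priority seen infinitely often. The vertices split into two winning regions, on which the players have positional winning strategies [12]. A *dominion* of $\alpha$ is a set in which $\alpha$ can keep the play and win.

The *$\alpha$-attractor* of a set $A$ in a subgame is obtained by starting from $A$ and repeatedly adding a vertex of $\alpha$ with a successor in the set, or a vertex of $\bar\alpha$ whose successors in the subgame all lie in the set. The *attractor strategy* sends each added vertex of $\alpha$ to a successor that was already in the set. Removing an attractor leaves a subgame without dead ends.

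**Definition 1.** For a solver $\mathcal A$, the problem $\mathrm{Move}(\mathcal A)$ is to decide, given a game and an edge, whether the winning strategies returned by $\mathcal A$ use that edge.

The solvers leave some choices open, such as which successor an attractor strategy picks. We assume that these ties are broken deterministically, in time polynomial in the data that the solver currently stores. Our lower bounds hold for every such rule.

## 3 Recursive Algorithm

On a nonempty game $G$, let $\alpha$ be the player of the highest priority and let $A$ be the $\alpha$-attractor of the vertices with that priority. The algorithm [21], in the form given in [10], solves $G\setminus A$ recursively. Let $W$ be the part of $G\setminus A$ won by $\bar\alpha$, and let $B$ be the $\bar\alpha$-attractor of $W$ in $G$.

If $B=W$, then $\alpha$ wins $G\setminus W$. The moves on $G\setminus A$ come from the recursive call. On $A$, player $\alpha$ uses the attractor strategy, and moves from the vertices of highest priority to a successor outside $W$.

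If $B\ne W$, then $\bar\alpha$ wins $B$, using the moves of the recursive call on $W$ and the attractor strategy on $B\setminus W$. A second recursive call supplies the winners and moves on $G\setminus B$.

## 4 Priority Promotion

Priority promotion [2] maintains disjoint *regions*, each labelled with a priority and equipped with a strategy for the player of that priority. We follow the description in [10]. The search starts at the highest priority, with no regions.

At a priority $p$ of player $\alpha$, the current subgame consists of the vertices outside the regions above $p$. In this subgame the search computes the $\alpha$-attractor $Z$ of the vertices that have priority $p$ or already belong to region $p$. The set $Z$ is *open* if it contains a vertex of $\alpha$ without a successor in $Z$, or a vertex of $\bar\alpha$ with a successor in the subgame outside $Z$. There are three cases.

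1. If $Z$ is open, it becomes region $p$ and the search continues at the next lower priority.
2. If $Z$ is not open but $\bar\alpha$ can leave it in the full game, then $Z$ is *promoted*: it is merged into the lowest region to which $\bar\alpha$ can leave. Lower regions may be reset, and the search resumes at the merged region.
3. Otherwise $Z$ is a dominion. Its attractor in the full game is declared won by $\alpha$, with the attractor strategy outside $Z$, and is removed.

The policies differ in what they reset after a promotion by $\alpha$. PP resets all lower regions, and PP+ [3] resets those of $\bar\alpha$. Region recovery, RR [4], checks the recorded strategy of a lower region before reusing it. We need only a property that all three share.

> **(R)** A lower region of $\bar\alpha$ is reset, at the latest when the search reaches it, if the recorded move of one of its remaining vertices leads to a higher region of $\alpha$.

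The delayed promotion policy DP [3] and its combination RRDP with region recovery reset like PP+ and RR, respectively. They may postpone a promotion until the search has run out of vertices. In our games the promoted set will always be the entire remaining subgame, so postponing has no effect.

## 5 Tangles and Tangle Learning

An *$\alpha$-tangle* is a nonempty set $T$ of vertices with a strategy for $\alpha$ inside $T$, such that $T$ is strongly connected under this strategy and $\alpha$ wins all its cycles [8]. Its *escapes* are the vertices outside $T$ to which $\bar\alpha$ can move from $T$. A tangle without escapes is a dominion.

Given a set $\mathbf T$ of tangles, the *tangle attractor* of $\alpha$ has one additional rule. It adds an $\alpha$-tangle of $\mathbf T$ that lies in the subgame once all its escapes in the subgame are in the set.

The *decomposition* $\mathcal D(\mathbf T)$ is computed in stages. At stage $p$, where $p$ is the highest remaining priority, the remaining vertices of priority $p$ are the *heads*. Their tangle attractor for the player $\alpha$ of $p$ becomes *region $p$* and is removed. A head is *open* if it belongs to $\alpha$ and has no successor in its region, or belongs to $\bar\alpha$ and has a successor in a lower region.

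Tangle learning starts with $\mathbf T=\emptyset$. It repeatedly computes $\mathcal D(\mathbf T)$ and extracts tangles from the regions, as bottom strongly connected components under the attractor strategy. Tangles with escapes are added to $\mathbf T$. When a dominion is found, its attractor is declared won, with the attractor strategy, and is removed from the game.

By *tangle learning* we mean any of the variations in [8, Sections 4.2–4.6] and [10, Section 5]. They differ in whether they inspect regions that have some open heads, whether the players take turns, and whether a new tangle is used immediately. In all of them, a region whose heads are all open yields nothing, the lowest region yields a tangle, and the escapes of a new $\alpha$-tangle lie in higher regions of $\alpha$ [8, Lemmas 3–6].

## 6 Distractions

A distraction [8, 10] is a vertex whose priority lures a player away from a tangle, so that the tangle is not found. We use distractions to test whether a tangle is already known.

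Consider an Even tangle $\{\mathbf t,\mathbf z\}$ with low priorities. Odd can escape from $\mathbf t$ to a head of priority $10$, and Even can move from $\mathbf z$ to a vertex $\mathbf d$. A vertex $\mathbf l$ of priority $7$ has $\mathbf t$ as its only successor.

Suppose that $\mathbf d$ lies in region $4$. If the tangle is stored, it joins region $10$ and takes $\mathbf l$ with it. If it is not stored, it is drawn into region $4$ and is not learned, and $\mathbf l$ heads a region of Odd. Thus $\mathbf l$ reports whether the tangle is stored. If instead $\mathbf d$ lies in a region of Odd, an unknown tangle is left over and is learned. So $\mathbf d$ switches between reading and writing.

We now set up a way to calculate with such situations. While $\mathcal D(\mathbf T)$ is computed, vertices are *placed* in regions one at a time or one tangle at a time, with the heads first in each stage. The *colour* of a placed vertex is the player of its region. A vertex $w$ in region $p$ has the *value*
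$$\mathrm{val}(w)=(-1)^p\,p .$$
Let $\mathrm{best}(w)$ be the largest value of a successor if $w$ belongs to Even, and the smallest if it belongs to Odd. We also write $\mathrm{val}_\Diamond=\mathrm{val}$ and $\mathrm{val}_\Box=-\mathrm{val}$.

**Lemma 1.** *The following hold for every vertex $w$.*

*(a) $|\mathrm{best}(w)|\le|\mathrm{val}(w)|$.*

*(b) If $|\mathrm{best}(w)|>\mathrm{pr}(w)$, then $\mathrm{val}(w)=\mathrm{best}(w)$. Otherwise $w$ is a head, and it is open exactly if $|\mathrm{best}(w)|<\mathrm{pr}(w)$.*

*(c) Suppose that $w$ gets colour $\alpha$ and is not a head. Just before it is placed, either $w$ belongs to $\alpha$ and has a successor of colour $\alpha$, or all its successors have colour $\alpha$, or it is being placed with an $\alpha$-tangle of $\mathbf T$ whose escapes all have colour $\alpha$.*

*Proof.* Let $w$ lie in region $p$, of player $\alpha$. The subgame at stage $p$ has no dead ends, so $w$ has a successor in a region at most $p$. No vertex of this subgame has a successor in a higher region of its owner, since that region would have attracted it. These two facts give (a). The second also shows that the successors and escapes which the attractor ignores, because they lie outside the subgame, have colour $\alpha$. This gives (c).

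The same two facts show that $\mathrm{best}(w)=\mathrm{val}(w)$ exactly if $w$ belongs to $\alpha$ and has a successor in region $p$, or belongs to $\bar\alpha$ and has no successor in a lower region. This condition holds for every vertex that is not a head, and such a vertex has $p>\mathrm{pr}(w)$. A head has $p=\mathrm{pr}(w)$ and satisfies the condition exactly if it is not open. Since $\mathrm{val}(w)$ is the only value of absolute value $p$, (b) follows. ∎

## 7 From Counters to Tables

We first define the machines that our games will simulate.

**Definition 2.** A *table machine* has tables $1,\dots,m$, with $m\ge1$. Table $j$ has a *level* $\lambda(j)\ge1$, a *width* $k_j\ge0$ and an *address circuit* $A_j\colon\{0,1\}^m\to\{0,1\}^{k_j}$. The circuit $A_j$ reads only bits $x_i$ with $\lambda(i)>\lambda(j)$. For every $j$ in $J=\{1,\dots,m,\mathrm{yes},\mathrm{no}\}$ there is also a *control circuit* $C_j\colon\{0,1\}^m\to\{0,1\}$, which may read all bits. Gates have fan-in at most two. The *size* of the machine is $m+\sum_j k_j$ plus the number of gates.

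A *memory* $M$ gives each table a set $M_j\subseteq\{0,1\}^{k_j}$ of addresses. Its *reading* $x\in\{0,1\}^m$ is defined from the highest level downwards by
$$x_j=1\iff A_j(x)\in M_j .$$
The memory *selects* $i\in J$ if $C_i$ is the only control circuit that is true at $x$ and, in case $i$ is a table, $x_i=0$.

The *run* starts with the empty memory. While the memory selects a table $i$, a step *writes* table $i$, that is, adds $A_i(x)$ to $M_i$. The run *answers* yes or no when it reaches a memory that selects yes or no. The *forgetful run* is the same, except that writing table $i$ also empties all tables of lower level.

We now construct the game of a table machine.

**Wires.** Double the circuits so that the complement of every gate is available, and push all negations to the inputs. An OR gate becomes a vertex of Even and an AND gate a vertex of Odd, with priority $0$ and edges to its inputs. The literal $x_j$ is the vertex $\mathbf l_j^\Diamond$ below, and $\neg x_j$ is the vertex $\mathbf l_j^\Box$. Gates and literals are called *wires*, and $[\psi]$ is the wire that computes $\psi$.

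**Tables.** A table $j$ of level $\lambda$ has the following vertices, for both players $\alpha$, for $1\le r\le k_j$ and for $b\in\{0,1\}$. The name $\mathbf s_j^\alpha(k_j+1)$ stands for $\mathbf z_j^\alpha$.

| Vertex | Owner | Priority | Successors |
|---|---|---|---|
| $\mathbf h_j^\Diamond$ | $\Diamond$ | $6\lambda+4$ | $\mathbf c$ |
| $\mathbf h_j^\Box$ | $\Diamond$ | $6\lambda+3$ | $\mathbf c$ |
| $\mathbf l_j^\Box$ | $\Diamond$ | $6\lambda+2$ | $\mathbf t_j^\Box$ |
| $\mathbf l_j^\Diamond$ | $\Diamond$ | $6\lambda+1$ | $\mathbf t_j^\Diamond$ |
| $\mathbf g_j$ | $\Box$ | $6\lambda$ | $\mathbf t_j^\Box,\ \mathbf h_j^\Diamond$ |
| $\mathbf t_j^\Diamond$ | $\Box$ | $2$ | $\mathbf s_j^\Diamond(1),\ \mathbf h_j^\Diamond$ |
| $\mathbf t_j^\Box$ | $\Diamond$ | $1$ | $\mathbf s_j^\Box(1),\ \mathbf h_j^\Box$ |
| $\mathbf s_j^\alpha(r)$ | $\alpha$ | $0$ | $\mathbf a_j^\alpha(r,0),\ \mathbf a_j^\alpha(r,1)$ |
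| $\mathbf a_j^\Diamond(r,b)$ | $\Box$ | $0$ | $\mathbf s_j^\Diamond(r+1),\ [A_j(x)_r=b]$ |
| $\mathbf a_j^\Box(r,b)$ | $\Diamond$ | $0$ | $\mathbf s_j^\Box(r+1),\ [A_j(x)_r\ne b]$ |
| $\mathbf z_j^\Diamond$ | $\Diamond$ | $0$ | $\mathbf t_j^\Diamond,\ \mathbf d_j,\ \mathbf f$ |
| $\mathbf z_j^\Box$ | $\Box$ | $0$ | $\mathbf t_j^\Box,\ \mathbf l_j^\Diamond$ |

**Control.** For $j\in\{\mathrm{yes},\mathrm{no}\}$ there are vertices $\mathbf t_j^\Diamond$ and $\mathbf z_j^\Diamond$ as above, except that the only successor of $\mathbf t_j^\Diamond$ is $\mathbf z_j^\Diamond$. The remaining vertices are these.

| Vertex | Owner | Priority | Successors |
|---|---|---|---|
| $\mathbf c$ | $\Diamond$ | $4$ | $\mathbf f,\ \mathbf u$ |
| $\mathbf d_j$, for $j\in J$ | $\Box$ | $0$ | $\mathbf c,\ [\neg C_j(x)]$ |
| $\mathbf e_j$, for $j\in J$ | $\Diamond$ | $3$ | $\mathbf t_j^\Diamond$ |
| $\mathbf f$ | $\Diamond$ | $0$ | all $\mathbf g_j$ |
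| $\mathbf u$ | $\Box$ | $0$ | $\mathbf c$ and all $\mathbf e_j$ |
| $\mathbf v$ | $\Diamond$ | $0$ | $\mathbf t_{\mathrm{yes}}^\Diamond,\ \mathbf t_{\mathrm{no}}^\Diamond$ |

The numbers of vertices and edges are linear in the size of the machine. If the highest level is $L$, the highest priority is $6L+4$.

The vertices $\mathbf t,\mathbf s,\mathbf a,\mathbf z$ with indices $j,\alpha$ form the *gadget* $(j,\alpha)$. Together with $\mathbf l$ and $\mathbf h$, this is the bit of the Two Counters game [10], with different external connections. The successors of $\mathbf z_j^\alpha$ other than $\mathbf t_j^\alpha$ are its *distractors*.

Each address $a\in\{0,1\}^{k_j}$ determines a chordless cycle $\tau_j^\alpha(a)$ in the gadget, which passes through the vertices $\mathbf a_j^\alpha(r,a_r)$. This cycle is an $\alpha$-tangle. Its escapes are $\mathbf h_j^\alpha$ and the address wires of those vertices. The gadgets yes and no each consist of one cycle, which is a dominion of Even. We represent a memory $M$ by
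$$\mathbf T(M)=\{\tau_j^\alpha(a)\mid 1\le j\le m,\ a\in M_j,\ \alpha\in\{\Diamond,\Box\}\}.$$

A step of the machine will take two learned tangles. First $\mathbf c$ distracts all gadgets of Even except the selected one, in which Even learns the cycle of the current address. The two literals of that table now disagree about its bit. During this time $\mathbf g_j$ attracts all the lower levels, which prevents stray writes, and Odd learns the matching cycle.

## 8 Analysis

We first compute the decompositions of the game of a table machine, and then treat the three algorithms in turn.

### 8.1 The decomposition

Fix a memory $M$ with reading $x$. Write $\tau_j^\alpha$ for $\tau_j^\alpha(A_j(x))$, or for the only cycle of the gadget if $j$ is yes or no. Let $\mathbf T$ be any set of cycles from the gadgets of tables, and consider $\mathcal D(\mathbf T)$.

A wire is *correct* if it has colour Even when it is true at $x$, and colour Odd when it is false. By Lemma 1, the value of a gate is the maximum or minimum of the values of its inputs. So a wire is correct if the literals that it reads are correct. Moreover, every wire lies in a region at least $7$, and every address wire of table $j$ lies in a region above $6\lambda(j)+4$.

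**Lemma 2.** *Consider a gadget $(j,\alpha)$ and omit these indices. If $j$ is a table, assume that its address wires are correct and that $\mathbf h$ is a head, and let $\eta=\mathrm{pr}(\mathbf h)$. Otherwise let $\eta=\infty$. Let $\delta$ be the largest $\mathrm{val}_\alpha$ of a distractor.*

*(a) If $\tau\in\mathbf T$, then $\mathrm{val}_\alpha(\mathbf t)=\eta$.*

*(b) If $\tau\notin\mathbf T$ and $\delta\ge3$, then $\mathrm{val}_\alpha(\mathbf t)=\min(\eta,\delta)$.*

*(c) If $\tau\notin\mathbf T$ and $\delta<3$, then $\tau$ lies in regions at most $2$.*

*In (a) and (b), every $w\in\tau$ has $\mathrm{val}_\alpha(w)\ge\mathrm{val}_\alpha(\mathbf t)$. In all cases, the vertices of the gadget outside $\tau$ lie in regions above $\eta$.*

*Proof.* All escapes of $\tau$ have colour $\alpha$. A vertex of the gadget outside $\tau$ belongs to $\bar\alpha$ and has an edge to an address wire of colour $\bar\alpha$. By Lemma 1(b), it has colour $\bar\alpha$ and lies in a region above $\eta$. Every other cycle of the gadget has such a wire as an escape, so it is never attracted as a tangle.

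Suppose that a vertex of $\tau$ is first placed at a stage $p\ge3$. It is not a head. If it is placed with a tangle, then that tangle is $\tau$, so $\tau\in\mathbf T$ and $p\le\eta$. If it is placed alone, then its successor on $\tau$ is still unplaced. By Lemma 1(c), it then has a successor outside $\tau$ with the colour of its owner. By the previous paragraph, only $\mathbf z$ can have such a successor. So in this case the vertex is $\mathbf z$, it gets colour $\alpha$, and $p\le\delta$.

This proves (c). In case (b), Lemma 1(b) gives $\mathrm{val}_\alpha(\mathbf z)\ge\delta$, and the argument above gives equality. In case (a), either no vertex of $\tau$ is placed before stage $\eta$, and then $\tau$ is attracted to $\mathbf h$, or $\mathbf z$ gets colour $\alpha$ at an earlier stage. Either way $\mathrm{val}_\alpha(\mathbf z)\ge\eta$.

In cases (a) and (b) we now apply Lemma 1(b) backwards along $\tau$, from $\mathbf z$ to $\mathbf t$. Every vertex gets $\mathrm{val}_\alpha$ at least $\min(\eta,\mathrm{val}_\alpha(\mathbf z))$, with equality at $\mathbf t$. ∎

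The next lemma says that there is only ever one tangle to find.

**Lemma 3.** *Suppose that one of the following holds.*

*(E) $M$ selects $i\in J$, and $\mathbf T=\mathbf T(M)$.*

*(O) $i$ is a table with $x_i=0$, and $\mathbf T=\mathbf T(M)\cup\{\tau_i^\Diamond\}$.*

*Then the lowest region of $\mathcal D(\mathbf T)$ is $\tau_i^\Diamond$ in case (E) and $\tau_i^\Box$ in case (O), and all heads of the other regions are open. In case (O), all other regions have priority at least $6\lambda(i)$.*

*Proof.* Let $\gamma=|\mathrm{val}(\mathbf c)|\ge4$. Let $\mu=4$ in case (E) and $\mu=6\lambda(i)$ in case (O). Call a table $j$ *high* if $6\lambda(j)\ge\max(\gamma,\mu)$.

*Step 1: the high tables.* We claim the following for every high table $j$, of level $\lambda$. Its address wires are correct, $\mathbf h_j^\Diamond$ and $\mathbf h_j^\Box$ are open heads, and the values are as shown below. The entries marked $*$ are open heads, and the others are not heads.

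| Which of $\tau_j^\Diamond,\tau_j^\Box$ are in $\mathbf T$ | $\mathrm{val}(\mathbf l_j^\Diamond)$ | $\mathrm{val}(\mathbf l_j^\Box)$ | $\mathrm{val}(\mathbf g_j)$ |
|---|---|---|---|
| neither | $-(6\lambda+1)\ *$ | $6\lambda+2\ *$ | $-(6\lambda+1)$ |
| both | $6\lambda+4$ | $-(6\lambda+3)$ | $-(6\lambda+3)$ |
| only $\tau_j^\Diamond$ | $6\lambda+4$ | $6\lambda+2\ *$ | $6\lambda\ *$ |

The literals of $j$ are correct in the first two rows. The third row occurs only for $j=i$ in case (O).

We use downward induction on the level. Tables of higher level than $j$ are high and fall under the first two rows, so the address wires of $j$ are correct. Both vertices $\mathbf h_j^\alpha$ are open heads because $\gamma\le6\lambda$. Hence Lemma 2 applies to both gadgets. The distractors of Even satisfy $\mathrm{val}(\mathbf d_j)\le\mathrm{val}(\mathbf c)\le\gamma$ and $\mathrm{val}(\mathbf f)\le\mathrm{best}(\mathbf c)\le\gamma$.

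In the first row, Lemma 2(b) and (c) therefore give $|\mathrm{val}(\mathbf t_j^\Diamond)|\le\gamma\le6\lambda$, so $\mathbf l_j^\Diamond$ is an open head. It is the distractor of Odd, so $\mathrm{val}(\mathbf t_j^\Box)=-(6\lambda+1)$ by Lemma 2(b). In the second row, Lemma 2(a) gives $\mathrm{val}(\mathbf t_j^\Diamond)=6\lambda+4$ and $\mathrm{val}(\mathbf t_j^\Box)=-(6\lambda+3)$. In the third row, $\mathbf t_j^\Diamond$ and $\mathbf l_j^\Diamond$ have value $6\lambda+4$, so $\tau_j^\Box$ lies in regions at most $2$ by Lemma 2(c). All remaining entries follow from Lemma 1(b).

*Step 2: $\gamma\le\mu$.* Suppose that $\gamma>\mu$. Then $\mathbf c$ is not a head. We consider the vertices placed before $\mathbf c$, all at stages above $4$, and use Lemma 1(c) throughout. A vertex $\mathbf h_j^\alpha$ can be placed before $\mathbf c$ only as a head, and then it has colour $\alpha$. We also need the following fact.

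> (†) If $j$ is yes, no, or a table with $6\lambda(j)+4\ge\gamma$, then no vertex of $\tau_j^\alpha$ gets colour $\bar\alpha$ before $\mathbf c$ is placed.

Indeed, the first such vertex would need an escape of $\tau_j^\alpha$ that already has colour $\bar\alpha$. The cycles yes and no have no escapes. If $j$ is a table as in (†), then all tables of higher level are high and fall under the first two rows. So the address wires of $j$ are correct, and the wires that are escapes of $\tau_j^\alpha$ have colour $\alpha$. The remaining escape is $\mathbf h_j^\alpha$, which does not have colour $\bar\alpha$ before $\mathbf c$ is placed. This proves (†).

Suppose that $\mathbf c$ gets colour Odd. Then $\mathbf f$ and $\mathbf u$ got colour Odd earlier, and hence so did every $\mathbf g_j$. As $\mathbf g_j$ has even priority, it is not a head, so it was attracted through $\mathbf t_j^\Box$. Whether $\mathbf t_j^\Box$ was attracted alone or with a tangle, $\mathbf h_j^\Box$ was placed before it, as a head. Thus $6\lambda(j)+3\ge\gamma$ for every table, and (†) applies to all $j\in J$. So no $\mathbf t_j^\Diamond$, and hence no $\mathbf e_j$, has colour Odd before $\mathbf c$. Then neither does $\mathbf u$, a contradiction.

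Suppose that $\mathbf c$ gets colour Even. Since $\mathbf u$ cannot get colour Even before $\mathbf c$, the vertex $\mathbf f$ did, and so did some $\mathbf g_j$. If $\mathbf g_j$ is not a head, then both $\mathbf h_j^\Diamond$ and $\mathbf t_j^\Box$ got colour Even earlier. The first implies $6\lambda(j)+4\ge\gamma$, and the second then contradicts (†). If $\mathbf g_j$ is a head, then $6\lambda(j)\ge\gamma>\mu$. So $j$ is high and falls under the first two rows, where $\mathbf g_j$ is not a head. This is again a contradiction.

*Step 3: case (E).* Now $\gamma=4$, so $\mathbf c$ is a head, all tables are high, and all wires are correct. Step 1 gives $\mathrm{val}(\mathbf f)\le-7$. Since $M$ selects $i$, we have $\mathrm{val}(\mathbf d_i)\le-7$, and $\mathrm{val}(\mathbf d_j)=4$ for $j\ne i$.

By Lemma 2, the cycle $\tau_i^\Diamond$ lies in regions at most $2$, all other gadget vertices lie in regions at least $4$, and $\mathrm{val}(\mathbf t_j^\Diamond)\ge4$ for $j\ne i$. Hence $\mathrm{val}(\mathbf v)=4$ and $\mathrm{val}(\mathbf e_j)\ge4$ for $j\ne i$, while $\mathbf e_i$ is an open head. It follows that $\mathrm{val}(\mathbf u)=-3=\mathrm{best}(\mathbf c)$, so $\mathbf c$ is open too.

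Thus all heads in regions at least $3$ are open, and exactly the cycle $\tau_i^\Diamond$ remains after stage $3$. It is attracted to $\mathbf t_i^\Diamond$ and forms the lowest region.

*Step 4: case (O).* The high tables are now those of level at least $\lambda(i)$. Step 1 gives $\mathrm{val}(\mathbf g_i)=\mu$, so $\mathrm{val}(\mathbf c)\ge\mathrm{val}(\mathbf f)\ge\mu$. By Step 2 both values equal $\mu$.

Call a vertex *early* if its region is at least $\mu$. By Lemma 1(a), a vertex is early if all its successors are, or if it belongs to Even and has a successor of value $\mu$. In particular all $\mathbf h_j^\alpha$ and all $\mathbf z_j^\Diamond$ are early. By Step 1 and Lemma 2, so are all vertices of high tables except those of $\tau_i^\Box$.

We treat the other tables $j$ by downward induction on the level. The address wires of $j$ are early by induction. Going backwards from $\mathbf z_j^\Diamond$, the gadget of Even and the vertex $\mathbf l_j^\Diamond$ are early. The vertex $\mathbf h_j^\Box$ has value $\mu$, so $\mathbf t_j^\Box$, which belongs to Even, is early. Now both successors of $\mathbf z_j^\Box$ are early. Going backwards again, so are the gadget of Odd, $\mathbf l_j^\Box$ and $\mathbf g_j$.

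It follows in turn that all wires, all $\mathbf d_j$, the gadgets yes and no, all $\mathbf e_j$, $\mathbf u$ and $\mathbf v$ are early. So exactly $\tau_i^\Box$ remains after stage $\mu$, and it forms the lowest region. An early head has priority at least $\mu$. It therefore belongs to a high table, and is open by Step 1. ∎

Finally, the answer can be read off at $\mathbf v$.

**Lemma 4.** *If the first dominion found by priority promotion or tangle learning is $\tau_i^\Diamond$ with $i\in\{\mathrm{yes},\mathrm{no}\}$, and only cycles of tables have been stored, then the returned move at $\mathbf v$ is $\mathbf v\to\mathbf t_i^\Diamond$.*

*Proof.* The attractor of the dominion adds $\mathbf e_i$ and $\mathbf v$. The only further predecessor is $\mathbf u$, where Odd can move to $\mathbf c$. No stored tangle is attracted, since each has an escape $\mathbf h_j^\alpha$. So $\mathbf t_i^\Diamond$ is the only successor of $\mathbf v$ in the attractor, and $\mathbf v$ is removed from the game with this move. ∎

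### 8.2 Recursive algorithm

The recursive algorithm cannot hide a long computation in its output, because every subgame that it visits is determined by winning regions.

**Theorem 1.** *Let $\mathcal A$ be the recursive algorithm, with attractors computed and ties broken according to a fixed order on the vertices. The move that $\mathcal A$ returns at a given vertex can be computed in polynomial time with at most $n$ computations of winning regions of subgames. The problem $\mathrm{Move}(\mathcal A)$ is equivalent to solving parity games under polynomial-time Turing reductions.*

*Proof.* Use the notation of Section 3, and let $w$ be the given vertex. Compute $A$, obtain $W$ by solving $G\setminus A$ with any algorithm, and compute $B$.

If $B=W$, then either $w\in A$ and its move is computed directly, or its move is the one returned on $G\setminus A$. If $B\ne W$, then its move is the one returned on $G\setminus A$ when $w\in W$, is computed directly when $w\in B\setminus W$, and is the one returned on $G\setminus B$ otherwise.

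The output of a recursive call depends only on its subgame. So we need to follow at most one call, on a smaller game, and we finish within $n$ rounds.

Conversely, the owner of a vertex wins it exactly if the returned strategies use one of its outgoing edges. ∎

In particular, the output of the recursive algorithm can be computed in quasi-polynomial time by [6], and in polynomial time by the results reported in [7].

### 8.3 Priority promotion

**Lemma 5.** *Consider a table machine with $\lambda(j)=j$ and $k_j=0$ for all $j$, whose forgetful run answers after $s$ steps. On its game, each of PP, PP+, RR, DP and RRDP performs $2s$ promotions and then finds the cycle of the answer as its first dominion.*

*Proof.* Here each gadget of a table is a single cycle $\tau_j^\alpha=\{\mathbf t_j^\alpha,\mathbf z_j^\alpha\}$, with the single escape $\mathbf h_j^\alpha$.

The first descent computes $\mathcal D(\emptyset)$. Suppose that the search has computed the regions of $\mathcal D(\mathbf T)$, for a set $\mathbf T$ as in Lemma 3, and that the lowest region is $\tau_i^\alpha$ for a table $i$. All other regions are open. The escape $\mathbf h_i^\alpha$ is a head, so $\tau_i^\alpha$ is promoted to $p=\mathrm{pr}(\mathbf h_i^\alpha)$. Let $\mathbf T'$ consist of $\tau_i^\alpha$ and those cycles of $\mathbf T$ whose escape has priority above $p$. We claim that the search next computes $\mathcal D(\mathbf T')$.

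The claim implies the lemma. If $M$ selects table $i$, let $M^-$ be $M$ with the tables below $i$ emptied. The first promotion leads from $\mathbf T(M)$ to $\mathbf T(M^-)\cup\{\tau_i^\Diamond\}$, which is case (O) for $M^-$. The second adds $\tau_i^\Box$, and this completes one step of the forgetful run.

We first prove the claim when all lower regions are reset. Every cycle in which $\mathbf T$ and $\mathbf T'$ differ has its escape in a region at most $p$ of $\mathcal D(\mathbf T)$. So the two decompositions agree above $p$. By Lemma 2(a), the regions above $p$ contain all cycles of $\mathbf T'$ except $\tau_i^\alpha$. Hence region $p$ of $\mathcal D(\mathbf T')$ is the ordinary attractor of the old region $p$ together with $\tau_i^\alpha$, and the lower regions are ordinary attractors of their heads. This is what the search computes.

It remains to show that keeping regions, subject to (R), changes nothing. Put $q=6i$.

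Suppose that $\alpha=\Diamond$, so $p=q+4$. By the first row in the proof of Lemma 3, the old regions below $p$ are the following.

- Region $q+3$ is $\{\mathbf h_i^\Box\}$ both before and after the promotion, as its only predecessor $\mathbf t_i^\Box$ lies in a lower region.
- Region $q+2$ was the ordinary attractor of $\mathbf l_i^\Box$. The higher regions have changed only in that Even has gained vertices. So what remains of this region is attracted to $\mathbf l_i^\Box$ again, and keeping it has no effect.
- Region $q+1$ contains $\tau_i^\Box$, which is not taken by a higher region. The recorded move of $\mathbf z_i^\Box$ is to $\mathbf l_i^\Diamond$, since $\mathbf t_i^\Box$ could join only after $\mathbf z_i^\Box$. Now $\mathbf l_i^\Diamond$ lies in region $p$, so (R) resets region $q+1$.
- The other old regions lie below $q$. They do not influence the attractor at priority $q$, which by Lemma 3 takes all remaining vertices outside $\tau_i^\Box$. Nothing is left of them.

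Suppose that $\alpha=\Box$, so $p=q+3$. Apart from the promoted cycle, the only old regions below $p$ are $q+2$ and $q$. Their heads $\mathbf l_i^\Box$ and $\mathbf g_i$ are now attracted to region $p$.

- Region $q+2$ consisted of $\mathbf l_i^\Box$ and gates, since a vertex $\mathbf d_j$ can get colour Even only after $\mathbf c$. If any gates remain, choose one with no remaining input. It had a successor in the region, which Odd has taken. So the gate belongs to Even, as otherwise Odd would have taken it too, and its recorded move leads to region $p$. Thus the region is empty or is reset by (R).
- Region $q$ contains $\mathbf c$, which is not taken by a higher region. The vertices $\mathbf u$ and $\mathbf g_j$ with $j<i$ could join it only after $\mathbf c$, and the $\mathbf g_j$ with $j>i$ lie in higher regions. So the recorded moves are $\mathbf c\to\mathbf f$ and $\mathbf f\to\mathbf g_i$. One of them now leads from a remaining vertex to region $p$, and (R) resets the region. ∎

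**Theorem 2.** *Let $\mathcal A$ be one of PP, PP+, RR, DP and RRDP. Then $\mathrm{Move}(\mathcal A)$ is PSPACE-complete. Moreover, for every $m\ge1$ there is a game with $O(m)$ vertices and edges on which $\mathcal A$ performs at least $2(2^m-1)$ promotions.*

*Proof.* The algorithm itself runs in polynomial space. For hardness, take a quantified Boolean formula $Q_mx_m\cdots Q_1x_1\,\varphi(x)$. Deciding its truth is PSPACE-complete [20].

We use $m$ tables of width $0$, with $\lambda(j)=j$. Call $j$ *pending* at $x$ if $x_j=0$ and either $Q_j=\exists$ and $\varphi(x)$ is false, or $Q_j=\forall$ and $\varphi(x)$ is true. The control selects the least pending $j$. If there is none, it answers with the truth value of $\varphi(x)$. This takes $O(m+|\varphi|)$ gates. In the forgetful run, writing $j$ sets $x_j$ to $1$ and all lower bits to $0$.

We show the following by induction on $j$. From a reading with $x_1=\dots=x_j=0$, the forgetful run reaches a reading at which none of $1,\dots,j$ is pending, without changing the higher bits. At the first such reading, $\varphi(x)$ equals the value of $Q_jx_j\cdots Q_1x_1\,\varphi$ under these higher bits.

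For $j=0$ there is nothing to prove. For $j>0$, the run first reaches a reading where $\varphi(x)$ is the value of the branch $x_j=0$. If this value decides the quantifier $Q_j$, then $j$ is not pending and we are done. Otherwise $j$ is written, and the run continues to a reading where $\varphi(x)$ is the value of the branch $x_j=1$. That is the required value, and $j$ is no longer pending.

So the forgetful run answers yes exactly if the formula is true. By Lemmas 5 and 4, this holds exactly if $\mathcal A$ returns the edge $\mathbf v\to\mathbf t_{\mathrm{yes}}^\Diamond$.

If all quantifiers are existential and $\varphi=x_1\wedge\neg x_1$, the forgetful run is a binary counter and takes $2^m-1$ steps. Lemma 5 gives the second statement. ∎

### 8.4 Tangle learning

Tangle learning keeps the cycles that priority promotion forgets.

**Lemma 6.** *If the run of a table machine answers, then tangle learning on its game returns the edge $\mathbf v\to\mathbf t_{\mathrm{yes}}^\Diamond$ exactly if the answer is yes.*

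*Proof.* Initially $\mathbf T=\mathbf T(M)$ for the empty memory. Suppose that $\mathbf T=\mathbf T(M)$ and that $M$ selects a table $i$. By Lemma 3(E), the only tangle that can be extracted is $\tau_i^\Diamond$. It has an escape, so it is stored. By Lemma 3(O), the only tangle that can be extracted next is $\tau_i^\Box$. Once it is stored, $\mathbf T$ represents the next memory of the run. As there is never a choice, all variations learn the same sequence of tangles.

When $M$ selects yes or no, Lemma 3(E) yields the corresponding dominion, and Lemma 4 applies. ∎

It remains to show that table machines can perform exponentially long computations with exponentially much memory.

**Lemma 7.** *Fix a deterministic one-tape Turing machine. Given $N,K\ge1$ and an input of length at most $NK$, one can construct a table machine with $2K+2$ levels and size $O((NK)^2)$ whose run answers yes if the input is accepted in fewer than $(N+1)^K$ steps, and no otherwise. The machine and its game can be constructed in time $O((NK)^\kappa)$, where $\kappa$ is an absolute constant. The hidden constants depend on the Turing machine.*

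*Proof.* Put $W=(N+1)^K>NK$. We may assume that the head starts at cell $0$, never moves left of it, and stays in place after halting. Write the first $W$ configurations as the usual $W\times W$ tableau over a finite alphabet $\Gamma$, with the state attached to the scanned cell. There is a function $F\colon\Gamma^3\to\Gamma$ such that, for $t>0$, entry $(t,p)$ is obtained by applying $F$ to the entries $(t-1,p+\rho)$ for $\rho=-1,0,1$. Positions can be taken modulo $W$, since the head does not cross the boundary in this time.

The table machine fills in the tableau row by row. It has three parts.

The *counter* holds a pair $(t,p)$ as the $2K$ digits of $tW+p$ in base $N+1$. The digits occupy the levels $3,\dots,2K+2$, with more significant digits higher. Each digit consists of $N$ tables and is represented in unary by their bits. The address of a counter table is the list of all counter bits of higher levels.

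The three *registers* $R_{-1},R_0,R_1$ are at level $2$. Each has one table for every symbol of $\Gamma$, addressed by all counter bits. A register *shows* a symbol if the table of that symbol reads $1$, and it is *empty* if it shows none.

The *tape* is at level $1$. It also has one table for every symbol, and we use the same terms for it. Its tables share one address, encoded like the counter. If $t>0$ and some register is empty, the address is $(t-1,(p+\rho)\bmod W)$, where $R_\rho$ is the first empty register. Otherwise it is $(t,p)$. Thus every address depends only on higher levels.

The control applies the first rule that fits.

1. If $t>0$ and some register is empty, write the symbol shown by the tape to the first empty register.
2. If the tape is empty, write a symbol to it. For $t=0$ this is symbol $p$ of the initial configuration. For $t>0$ it is $F$ applied to the three registers.
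3. If the tape shows a symbol with an accepting state, answer yes.
4. If all digits equal $N$, answer no.
5. Write the next table of the lowest digit that is less than $N$.

Rule 5 increments the counter. The digit written and all higher digits keep their addresses. Every lower digit gets an address that is lexicographically larger than all its earlier ones, so it reads $0$. The registers also get a new address, so they are empty.

By induction, when the counter arrives at $(t,p)$, the tape table of each symbol holds exactly the earlier pairs at which the tableau has that symbol. For $t>0$, rule 1 then fires three times and copies the three entries above $(t,p)$ to the registers. The tape is now addressed at $(t,p)$ and is empty. Rule 2 writes the correct entry, after which one of rules 3–5 fires. Every step writes a table that reads $0$, and the answer is as claimed.

There are $2NK+4|\Gamma|$ tables, each of width at most $2NK$. The circuits add or subtract one from numbers of $NK$ bits, compare $p$ with at most $NK+1$ constants, and make the case distinctions above. This takes $O((NK)^2)$ gates, and the construction runs in polynomial time with an exponent independent of the Turing machine. ∎

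We use the time hierarchy theorem for multitape Turing machines [18]: if $T'$ is time-constructible and $T\log T=o(T')$, then some language is decidable in time $O(T')$ but not in time $O(T)$. We also use that one tape can simulate several with quadratic overhead.

**Theorem 3.** *Let $\mathcal A$ be any of the variations of tangle learning in Section 5.*

*(a) $\mathrm{Move}(\mathcal A)$ is EXPTIME-complete.*

*(b) There is an $\varepsilon>0$ such that no deterministic Turing machine decides $\mathrm{Move}(\mathcal A)$ in time $O(2^{\varepsilon\sqrt n})$.*

*(c) For every sufficiently large fixed $d$, no deterministic Turing machine decides $\mathrm{Move}(\mathcal A)$ on games with priorities at most $d$ in time $O(n^{d/50})$. Time $n^{O(d)}$ suffices.*

*Proof.* For the upper bounds we run $\mathcal A$. Storing a new tangle changes the decomposition, since otherwise the lowest region containing one of its escapes would attract it. The highest region that changes can only grow, as the tangle attractor is monotone in $\mathbf T$. So, between two dominions, the list of region sizes increases lexicographically with each round of learning.

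With $d'\le\min(n,d+1)$ distinct priorities, there are at most $(n+1)^{d'}$ such lists. There are at most $n$ dominions, and each round stores at most $n$ tangles. The running time is therefore $n^{O(d')}$, apart from reading and sorting the priorities. This gives both upper bounds.

By Lemmas 6 and 7, acceptance in fewer than $(N+1)^K$ steps reduces to $\mathrm{Move}(\mathcal A)$ on a game with $O((NK)^2)$ vertices and edges and with priorities at most $12K+16$. Let $k$ be the length of the input.

(a) For a language in EXPTIME, take $N=1$ and let $K$ be a suitable polynomial in $k$. This is a polynomial-time many-one reduction.

(b) Take a language that is decidable in time $O(4^k)$ but not in time $O(2^k)$. We can use $N=1$ and $K=O(k)$, so $n\le ck^2$ for a constant $c$. With $\varepsilon=1/\sqrt c$, a machine for $\mathrm{Move}(\mathcal A)$ that runs in time $O(2^{\varepsilon\sqrt n})$ would decide the language in time $O(2^k)$.

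(c) Let $a=\lfloor(d-52)/24\rfloor$. For sufficiently large $d$ we have $a\ge\kappa$ and $a/2\ge d/50$. Take a language that is decidable in time $O(k^{a+1})$ but not in time $O(k^a)$. One tape decides it in time $O(k^{2a+2})$, so for large $k$ we can use $N=k$ and $K=2a+3$. The game has $n=O(k^2)$ vertices and priorities at most $24a+52\le d$, and it is constructed in time $O(k^\kappa)$. A machine that runs in time $O(n^{d/50})$ would decide the language in time $O(k^a)$. ∎

Passing to another standard deterministic machine model changes only the constants in the exponents. Part (a) also has an immediate consequence for memory.

**Corollary 1.** *Unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$, no polynomial-space algorithm returns the same strategies as tangle learning on all games.*

## 9 Discussion

Earlier lower bounds for attractor-based solvers count steps. Friedmann [15] and Gazda and Willemse [17] gave exponential families for the recursive algorithm, and Benerecetti, Dell'Erba and Mogavero [5] gave families that also resist memoization. Exponential families for PP and PP+ appear in [2, 3]. The Two Counters games [10], which draw on Friedmann's lower bound for snare memorization [16], added tangle learning and delayed promotion to this list. Theorem 2 raises the bound for delayed promotion from $2^{\Omega(\sqrt n)}$ to $2^{\Omega(n)}$. The saving comes from the vertices $\mathbf g_j$, which erase all lower regions at once, so that a bit needs no connections to the higher bits.

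The idea of studying the complexity of an algorithm's own behaviour was developed for the simplex method by Adler, Papadimitriou and Rubinstein [1], Disser and Skutella [11], and Fearnley and Savani [13]. The work closest to ours is [14], where a counter for strategy improvement becomes the clock of an iterated circuit. Those algorithms keep a state of polynomial size, so their prediction problems lie in PSPACE. Tangle learning can accumulate exponentially many tangles, and our construction lets the game address them individually. This leads to EXPTIME-hardness, and through the time hierarchy to bounds that need no assumption.

Both moves at $\mathbf v$ are winning. The hardness lies in which of them is returned, so it does not conflict with fast algorithms for parity games. Our results concern the algorithms of Sections 3–5. They do not cover preprocessing, or variations that search for tangles inside regions whose heads are all open. Theorem 3 does constrain every deterministic modification of tangle learning: if it runs in time $2^{o(\sqrt n)}$, it must return different strategies on some games. By Theorem 1, the recursive algorithm can be brought within a polynomial factor of any parity game solver without changing its output.
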